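\documentclass{article}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic,hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand\E{\mathbb{E}}
\newcommand\D{\mathcal{D}}
\newcommand\Hc{\mathcal{H}}
\newcommand\Nc{\mathcal{N}}
\newcommand\Loss{\mathcal{L}}
\newcommand\Lh{\widehat{L}}
\newcommand\ind[1]{\mathbf{1}\{#1\}}
\newcommand\Cost{\operatorname{Cost}}
\newcommand\Replay{\ensuremath{\mathsf{Replay}}}
\newcommand\Blind{\ensuremath{\mathsf{Blind}}}
\newcommand\otil{\tilde{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Feeding the Monster: \\
Replay Is Necessary and Sufficient for Reducing \\
Contextual Bandits to Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a reduction from i.i.d.\ contextual bandits to online supervised
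learning that has optimal regret and runs in linear time. It uses one copy of
an arbitrary online classifier, updates it $O(K)$ times per round on average,
where $K$ is the number of actions, and needs no model of the losses. If the
classifier has regret $R(n)$ on $n$ examples and its hypotheses can be written
in $d$ bits, the expected bandit regret after $T$ rounds is at most
$R(KT)+19\sqrt{KTd}$. For an ordinary no-regret learner over $N$ policies this
is $O(\sqrt{KT\log N})$. The reduction replays old examples, and we prove that
this is unavoidable. With two actions, $R(n)=\otil(\sqrt n)$, and room for $S$
past examples, the best regret that a black-box reduction can guarantee is
$\tilde\Theta(\min\{T^{2/3},\ \sqrt{dT}+T^{3/4}(d/S)^{1/4}\})$. In particular,
no single-pass reduction, including the Online Cover algorithm, improves on
the $T^{2/3}$ rate of $\epsilon$-greedy in the worst case.
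\end{abstract}

\section{Introduction}

A contextual bandit learner repeatedly sees a \emph{context}, takes one of $K$
\emph{actions}, and is told the \emph{loss} of that action alone. Its goal is
to do nearly as well as the best policy in a class $\Pi$. If the losses of all
actions were revealed, the problem would be supervised learning, and the usual
large-scale solution would be an online classifier that makes one cheap update
per example. One would like to solve the bandit problem with the same
classifier at about the same cost.

\citet{Taming} showed that an \emph{offline} learner is enough. Their
algorithm attains the optimal regret $\otil(\sqrt{KT\log|\Pi|})$ with roughly
$\sqrt T$ calls to an exact optimizer over $\Pi$.\footnote{The notation
$\otil$, $\tilde\Theta$ hides factors polylogarithmic in $T$ and $K$. As is
customary we call $\sqrt{KT\log|\Pi|}$ optimal; the lower bound of
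\citet{Predictable} matches it up to a factor $\sqrt{\log K}$.} Every call
processes the whole history, so the running time grows at least as $T^{3/2}$.
For their experiments they therefore designed a second algorithm, Online
Cover, which passes each example once to a few online classifiers, and they
left its analysis open. Online Cover works well in practice \citep{Bakeoff}.
The question behind it is whether a black-box online classifier can be turned
into a contextual bandit algorithm with $\sqrt T$ regret, at a cost per round
that does not grow with $T$.

We show that it can. Say that an online learner has \emph{capacity} $d\ge1$ if
its hypotheses come from a fixed set of size at most $e^d$. This set need not
be the class that it competes with.

\begin{theorem}\label{thm:intro}
There is a reduction with the following guarantee. Given an online learner of
capacity $d$ that has regret $R(n)$ against a policy $\pi$, with $R$ concave
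and nondecreasing, its expected regret against $\pi$ after any number $T$ of
i.i.d.\ contextual bandit rounds is at most
\[
  R(KT)+19\sqrt{KTd}.
\]
It runs one copy of the learner, and uses $O(KT)$ updates, hypothesis
evaluations and other operations in expectation.
\end{theorem}

A learner that outputs members of $\Pi$ and has the textbook regret
$O(\sqrt{n\log|\Pi|})$ thus gives bandit regret $O(\sqrt{KT\log|\Pi|})$.

Unlike Online Cover, this reduction stores examples and shows them to the
learner later. Our second result determines how much must be stored.

\begin{theorem}\label{thm:tradeoff}
Let $K=2$, and consider online learners with regret $\otil(\sqrt n)$ and
capacity $\otil(d)$. Among black-box reductions that make polynomially many
updates and keep at most $S$ past contexts for replay, the optimal worst-case
expected regret is $\tilde\Theta(\Phi(T,d,S))$, where
\[
  \Phi(T,d,S):=\min\Bigl\{T^{2/3},\ \ \sqrt{dT}+T^{3/4}(d/S)^{1/4}\Bigr\}
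  \qquad\text{and}\qquad \Phi(T,d,0):=T^{2/3}.
\]
\end{theorem}

Precise versions are Theorems~\ref{thm:small} and~\ref{thm:lb}. For small $d$,
a buffer of fewer than $T^{1/3}$ examples is of no use, and regret
$\otil(\sqrt T)$ requires a buffer of nearly linear size. With full feedback
the same learner attains $\otil(\sqrt T)$ with no buffer. The need for replay
therefore comes from exploration.

\paragraph{Motivation and related work.}
The standard way to use an online classifier under bandit feedback is to train
it on uniformly random actions, as in $\epsilon$-greedy and epoch-greedy
\citep{Epoch}; see \citet{BH} for a recent instance. This gives regret of
order $T^{2/3}$, which to our knowledge was the best guarantee for a black-box
no-regret learner with a linear number of updates. If the learner outputs
members of $\Pi$, one can also retrain it from scratch to imitate each offline
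call of \citet{Monster} or \citet{Taming}, but this takes on the order of
$T^{3/2}$ updates or more.

Better rates were known under stronger assumptions. EXP4 \citep{Exp4} relies
on a second-order regret bound for exponential weights, which a general online
learner does not have. SquareCB \citep{SquareCB} reduces to online regression
and needs a regressor that models the expected losses. The recent first-order
bounds of \citet{Marinov} and adversarial bounds of \citet{BaHa} use an exact
offline optimizer. On the side of lower bounds, \citet{HK} limit what an
offline oracle can do for online learning, and \citet{Memory} bound the memory
needed for prediction with a known set of experts. Our lower bound concerns a
different resource, the examples that a reduction can show to its oracle again.

Several of our ingredients have earlier sources. Replay is due to \citet{Lin},
and prioritized replay to \citet{PER}. \citet{Costing} replace importance
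weights by sampling, and \citet{GR} estimate an inverse propensity by a
waiting time. \citet{Logged} treat a changing deterministic policy as a source
of exploration, and \citet{UCCB} evaluate past policies on the current context
to measure uncertainty. \citet{IX} explore by underestimating the losses of
rarely played actions. Deploying a random iterate is the online-to-batch
conversion of \citet{HW}. Our epochs grow as in the warm-start schedule of
\citet{Taming}.

\paragraph{Main contributions.}
We construct, from bandit feedback, a stream of unweighted examples that can
stand in for fully labeled data (Theorem~\ref{thm:main}). No fixed policy does
worse on the stream than it would on the labeled data. No learner of bounded
capacity does much better on the stream than its deployed hypotheses do in the
bandit problem. Guarantees for the learner, including surrogate-loss
guarantees, then carry over directly. We also prove a lower bound that matches
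this construction for every buffer size and capacity. The case $S=0$ answers
the question about Online Cover for black-box oracles.

\section{Preliminaries}

\subsection{Learning Setting}

Let $X$ be a context space and $A$ a set of $K\ge2$ actions. The pairs
$(x_t,\ell_t)\in X\times[0,1]^A$ are drawn independently from a distribution
$\D$. In round $t$ the agent sees $x_t$, chooses $a_t$, and observes the loss
$\ell_t(a_t)$, that is, one minus the reward. A policy $\pi:X\to A$ has
expected loss $\Loss(\pi):=\E[\ell(\pi(x))]$. The agent's expected regret
against $\pi$ is $\E\sum_{t\le T}\ell_t(a_t)-T\Loss(\pi)$. All functions are
assumed measurable.

We write $z=(x,a)$ for a context-action pair. We identify a policy with the set
$\{(x,\pi(x)):x\in X\}$ and with the indicator function of this set. Define
the measure $\nu$ on $X\times A$ by
\[
  \int f\,d\nu:=\E_{(x,\ell)\sim\D}\sum_{a\in A}\ell(a)f(x,a).
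\]
Its total mass is at most $K$, and $\nu(\pi)=\Loss(\pi)\le1$.

\subsection{Online Oracle}

\begin{definition}
An \emph{online oracle} holds a distribution over a set $\Hc$ of policies,
called hypotheses. It can be asked to draw a hypothesis from this
distribution, and it can be \emph{updated} with an example
$(x,c)\in X\times[0,1]^A$. The distribution $P_i$ that it holds before the
$i$-th update is a function of the earlier updates. Its cost on $n$ updates is
\[
  \Cost:=\sum_{i=1}^n\E_{\pi\sim P_i}[c_i(\pi(x_i))].
\]
It has \emph{regret} $R$ against a policy $\pi$ if
$\Cost\le\sum_{i\le n}c_i(\pi(x_i))+R(n)$ for every $n$ and every sequence of
updates. It has \emph{capacity} $d\ge1$ if $\ln|\Hc|\le d$.
\end{definition}

A deterministic learner holds a point mass. Capacity limits the size of a
hypothesis, and does not limit the oracle's internal state. Our algorithm uses
only the simplest updates: to \emph{feed} a pair $(x,a)$ is to send the context
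$x$ with cost one on action $a$ and zero on the others.

\subsection{Reductions and Replay Buffers}\label{sec:model}

A \emph{reduction} is a bandit algorithm that learns about the policy class
only through the oracle. It may run any number of copies of the oracle. It has
\emph{buffer size} $S$ if it maintains sets $B_t$ of at most $S$ contexts, with
$B_1=\emptyset$ and $B_{t+1}\subseteq B_t\cup\{x_t\}$, such that every update
in round $t$ uses a context from $B_t\cup\{x_t\}$. Nothing else is restricted.
The reduction may attach any cost vectors to these contexts, remember all that
it has seen, inspect the oracles' distributions, and compute without limit.

Online Cover has buffer size zero, whatever its cover size and exploration
rate. (Its costs lie in a known interval, which we rescale to $[0,1]$.)

\section{Algorithm and Main Results}

Algorithm~\ref{alg:replay} (\Replay) divides time into epochs. Set
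\[
  \alpha:=\frac{d}{2K},\qquad h_m:=\lceil\alpha m\rceil,\qquad
  \tau_m:=h_1+\dots+h_m,\qquad \tau_0:=0 .
\]
Epoch $m$ consists of rounds $\tau_{m-1}+1,\dots,\tau_m$, and one hypothesis
$\pi_m$ chooses all of its actions. For a pair $z$ define
\[
  i_m(z):=\max\bigl(\{j<m: z\in\pi_j\}\cup\{0\}\bigr),\qquad
  \sigma_m(z):=\tau_{i_m(z)} .
\]
Thus $\sigma_m(x,a)$ is the last round before epoch $m$ in which the algorithm
would have answered $x$ with $a$.

\begin{algorithm}[h]
\caption{\Replay}\label{alg:replay}
\begin{algorithmic}[1]
\REQUIRE An online oracle and a bound $d$ on its capacity.
\STATE Start with an empty calendar.
\FOR{\textbf{epoch} $m=1,2,\dots$}
  \STATE Take from the calendar the $n_m$ pairs due in epoch $m$, and shuffle
  them.
  \STATE Draw $J$ uniformly from $\{0,\dots,n_m\}$. Feed the first $J$ pairs
  to the oracle, draw $\pi_m$ from it, and feed it the remaining pairs.
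  \FOR{\textbf{round} $t=\tau_{m-1}+1,\dots,\tau_m$}
    \STATE Observe $x_t$, play $a_t:=\pi_m(x_t)$, and observe $\ell_t(a_t)$.
    Let $z_t:=(x_t,a_t)$.
    \STATE Find $\sigma_m(z_t)$ by evaluating $\pi_{m-1},\pi_{m-2},\dots$ at
    $x_t$ until one returns $a_t$.
    \STATE Make a Poisson number of copies of $z_t$, with mean
    $2\ell_t(a_t)\,(\tau_m-\sigma_m(z_t))/h_m$. \label{step:copies}
    \STATE Put each copy in the calendar, due in round
    $\lceil\tau_m/U\rceil$, with a fresh uniform $U\in(0,1)$ for each copy.
  \ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Step~\ref{step:copies} lets an observed loss stand in for the period in which
it could not have been observed. If the copies were fed at once, the oracle
could avoid them by reacting to the first one. It would then build up credit
against every fixed policy and could stop learning. We instead spread the
copies over a period comparable to the whole history, so that the oracle has
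too many examples pending to memorize them.

The same rule produces exploration. If no deployed hypothesis has used a pair
for a while, its copies run out and it looks cheap. An oracle with small regret
must eventually try the pair if some good policy uses it.

Fix $T$, and let $M$ be the number of epochs completed by the end of round $T$.
The \emph{stream} is the sequence of pairs fed to the oracle in epochs
$1,\dots,M$.

\begin{theorem}\label{thm:main}
For every oracle of capacity $d$, started in any state, and every $T$:
\begin{enumerate}
\item[(a)] Every function $f\ge0$ satisfies
$\ \E\sum_{z\in\mathrm{stream}}f(z)\le T\int f\,d\nu$.
\item[(b)] The oracle's cost on the stream satisfies
$\ \E\sum_{t=1}^T\ell_t(a_t)\le\E[\Cost]+19\sqrt{KTd}$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:analysis}. The theorem assumes nothing about
the oracle's regret. Taking $f=1$ in (a) bounds the expected length of the
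stream by $KT$. Taking $f=\pi$ bounds the expected cost of $\pi$ by
$T\Loss(\pi)$. For an oracle as in Theorem~\ref{thm:intro}, Jensen's inequality
then gives $\E[\Cost]\le T\Loss(\pi)+R(KT)$, and (b) gives the regret bound of
that theorem.

\subsection{Epoch Schedule}

The lengths $h_m$ are nondecreasing and satisfy $h_j+h_{m-j}\ge h_m$ and
$h_{m+1}\le2h_m$. Hence, for $m\ge1$,
\begin{equation}\label{eq:schedule}
  mh_m/2\le\tau_m\le mh_m,\qquad \tau_{m+1}\le3\tau_m,\qquad
  M\le\sqrt{2T/\alpha}=2\sqrt{KT/d}.
\end{equation}
We will often use the following consequence of the definition of $\sigma$. For
every pair $z$ and every $m$,
\begin{equation}\label{eq:partition}
  \text{the intervals }(\sigma_j(z),\tau_j]\text{ with }j<m\text{ and }
  z\in\pi_j\text{ partition }(0,\sigma_m(z)] .
\end{equation}

\subsection{Computational Complexity}

If $M=0$ there are no updates and each round takes constant expected work.
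Otherwise $\tau_{M+1}\le3T$, and we count the work through the end of epoch
$M+1$.

By Theorem~\ref{thm:main}(a), the expected number of updates is at most
$K\tau_{M+1}$. By~\eqref{eq:partition}, the expected number of copies made is
at most $2K\tau_{M+1}$. A hash table indexed by due date handles each copy in
constant expected time.

The backward search at a context $x$ in epoch $m$ takes at most
$m-i_m(x,\pi_m(x))$ evaluations. For fixed $x$ these numbers telescope
separately for each action, so their sum over $m\le M+1$ is at most $K(M+1)$.
The searches therefore take at most $K(M+1)h_{M+1}\le2K\tau_{M+1}$ evaluations
in expectation.

All of these counts are $O(KT)$, as Theorem~\ref{thm:intro} claims. Only
$M+1\le2\sqrt{KT/d}+1$ hypotheses are drawn and stored.

\subsection{Linear Policies}

Since part (a) holds for every $f\ge0$, it also applies to surrogate losses.
This yields algorithms that need no oracle at all. Let
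$\phi(x,a)\in\mathbb{R}^D$ satisfy $\|\phi(x,a)\|\le1$ and
$\sum_a\phi(x,a)=0$. For $u\in\mathbb{R}^D$, let
$\pi_u(x)\in\arg\max_a\langle u,\phi(x,a)\rangle$ and
$f_u(z):=\max\{0,1+\langle u,\phi(z)\rangle\}$. Then $\int f_u\,d\nu$ is the
expected cost-sensitive hinge loss of $u$.

\begin{corollary}
Fix $T\ge2$ and $b\ge1$. With online gradient descent as its oracle, \Replay\
takes expected time $O(K^2D)$ per round on average, and
\[
  \E\sum_{t=1}^T\ell_t(a_t)\le T\min_{\|u\|\le b}\int f_u\,d\nu
  +O\Bigl(\sqrt{KT\bigl(b^2+D\log(bDT)\bigr)}\Bigr).
\]
\end{corollary}
\begin{proof}
We may assume $K\le T$. Projected online gradient descent on the losses
$u\mapsto f_u(z)$, over the ball of radius $b$, has regret $O(b\sqrt n)$
\citep{OGD}. When its iterate is $u$, let the hypothesis be $\pi_{\tilde u}$,
where $\tilde u$ rounds each coordinate to a multiple of $1/(T\sqrt D)$. The
capacity is $O(D\log(bDT))$. If $z\in\pi_{\tilde u}$, then
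$\langle\tilde u,\phi(z)\rangle\ge0$, and so $f_u(z)\ge1-1/T$. Thus for every
$v$ in the ball, $\Cost\le\sum_{z\in\mathrm{stream}}f_v(z)+O(b\sqrt n)+n/T$,
where $n$ is the length of the stream. Now apply Theorem~\ref{thm:main}.
\end{proof}

\citet{FK} obtained $\sqrt T$ regret for this kind of surrogate, even against
an adversary, but with a Langevin sampler whose running time is a large
polynomial in $T$.

\subsection{Smaller Buffers}

The buffer shrinks if we make fewer copies and clear the calendar
periodically. The proof of the next theorem is in Appendix~\ref{app:small}.

\begin{theorem}\label{thm:small}
Suppose the oracle has capacity $d$ and regret $\sqrt{Ln}$ against $\pi$, with
$L\ge1$. For all $T\ge2$ and $S\ge4\ln T$, there is a reduction with buffer
size $S$ whose expected regret against $\pi$ is
\[
  O\Bigl(\sqrt{KT(d+L)}+(KT)^{3/4}(dL/S)^{1/4}\Bigr).
\]
It makes at most $KT$ updates in expectation and at most $KT^2$ always. With
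buffer size zero, $\epsilon$-greedy has expected regret
$O((K^2L)^{1/3}T^{2/3})$.
\end{theorem}

\subsection{A Lower Bound on the Buffer Size}

\begin{theorem}\label{thm:lb}
Let $K=2$, $q\ge T\ge27$, $S\ge0$ and $1\le\kappa\le T^{1/3}$. For every
reduction with buffer size $S$ that makes at most $q$ updates in total, there
are a distribution $\D$, a class $\Pi$ with optimal policy $\pi_\star$, and an
online oracle with hypothesis set $\Pi$ such that:
\begin{enumerate}
\item[(i)] $\ln|\Pi|=O(\kappa+\log^2q)$;
\item[(ii)] the oracle has regret $O(\sqrt{n\log^3q})$ against $\pi_\star$, and
regret $O(\sqrt{n(\kappa+\log^3q)})$ against every member of $\Pi$;
\item[(iii)] the reduction has expected regret $\Omega(\Phi(T,\kappa,S))$
against $\pi_\star$.
\end{enumerate}
All implied constants are absolute.
\end{theorem}

Theorem~\ref{thm:tradeoff} follows from Theorem~\ref{thm:small} and from
Theorem~\ref{thm:lb} with $\kappa=\min\{d,T^{1/3}\}$. Taking $\kappa=1$ and
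$S=0$ gives the following.

\begin{corollary}
For any exploration rate and any cover size polynomial in $T$, Online Cover has
expected regret $\Omega(T^{2/3})$ on some two-action problem with
$\ln|\Pi|=O(\log^2T)$, for some oracle that outputs members of $\Pi$ and has
regret $\otil(\sqrt n)$ against all of $\Pi$.
\end{corollary}

We prove Theorem~\ref{thm:lb} in Appendix~\ref{app:lb}. The optimal policy
departs from a default action on a small random set of contexts, and the oracle
conceals this policy for as long as its regret bound allows. A few labeled
examples say little about the random set, so on any short stretch of updates
some fixed decoy does as well as the optimal policy. A reduction with a small
buffer can show the oracle only a few labeled examples in each stretch. The
oracle can therefore keep up by changing decoys from one stretch to the next.
Because the sets are small, each change costs it very little regret.

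\section{Regret Analysis}\label{sec:analysis}

This section proves Theorem~\ref{thm:main}. For a round $t$ in epoch $j$, and
for $m\ge2$, define
\[
  w_t:=\frac{2\ell_t(a_t)\,\tau_j\,(\tau_j-\sigma_j(z_t))}{h_j},\qquad
  \omega_m:=\frac1{\tau_{m-1}}-\frac1{\tau_m}=\frac{h_m}{\tau_{m-1}\tau_m},
  \qquad
  \Lh_m(f):=\sum_{t\le\tau_{m-1}}w_tf(z_t).
\]
Put $\omega_1:=0$ and $\Lh_1:=0$.

A copy made in epoch $j$ is due in epoch $m>j$ with probability
$\tau_j\omega_m$. By Poisson splitting, the numbers of copies of round $t$ due
in the later epochs $m$ are independent Poisson variables with means
$\omega_mw_t$. The algorithm does not look at these numbers before epoch $m$.
We may therefore regard them as drawn at the start of that epoch.

We first relate the oracle's cost to the hypothesis that is deployed.

\begin{lemma}\label{lem:batch}
The oracle's expected cost in epoch $m$ equals $\omega_m\E[\Lh_m(\pi_m)]$.
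\end{lemma}
\begin{proof}
Condition on the history before epoch $m$, and let
$\Lambda:=\omega_m\Lh_m(1)$. If $\Lambda=0$, both sides vanish. Otherwise the
shuffled list is distributed as the first $n_m$ terms of an i.i.d.\ sequence
that picks round $t$ with probability $w_t/\Lh_m(1)$. Here $n_m$ is an
independent Poisson variable with mean $\Lambda$.

Let $\beta_k$ be the expectation of $\Lh_m(\pi)/\Lh_m(1)$ when $\pi$ is drawn
from the oracle after $k$ terms of this sequence. This is also the oracle's
expected cost on term $k+1$. Its expected cost in the epoch is therefore
$\sum_{k\ge0}\beta_k\Pr(n_m\ge k+1)$. On the other hand, $J$ is independent of
the sequence, and
\[
  \Pr(J=k)=\sum_{n\ge k}\frac{e^{-\Lambda}\Lambda^n}{n!\,(n+1)}
  =\frac{\Pr(n_m\ge k+1)}{\Lambda}.
\]
So $\omega_m\E[\Lh_m(\pi_m)]=\Lambda\sum_k\beta_k\Pr(J=k)$ is the same sum.
\end{proof}

The next two lemmas both compare an integral with its right-endpoint Riemann
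sum over the partition~\eqref{eq:partition}. The total number of copies fed is
such a sum for a decreasing function, so it falls short of the integral. The
current rate at which copies are fed is such a sum for an increasing function,
so it exceeds the integral. This excess pays for the variance.

\begin{lemma}\label{lem:total}
For every $f\ge0$ and every sequence $\pi_1,\dots,\pi_M$,
\[
  \sum_{j=1}^M\int_{\pi_j}2(\tau_j-\sigma_j)\Bigl(1-\frac{\tau_j}{\tau_M}\Bigr)
  f\,d\nu\ \le\ \tau_M\int f\,d\nu .
\]
\end{lemma}
\begin{proof}
Fix $z$. The intervals $(\sigma_j(z),\tau_j]$ with $j\le M$ and $z\in\pi_j$ are
disjoint subsets of $(0,\tau_M]$. The coefficient of $f(z)$ on the left is
therefore at most $\int_0^{\tau_M}2(1-s/\tau_M)\,ds=\tau_M$.
\end{proof}

A copy made in epoch $j\le M$ enters the stream with probability
$1-\tau_j/\tau_M$. Given the history through the choice of $\pi_j$, the
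expected contribution of epoch $j$ to $\sum_{z\in\mathrm{stream}}f(z)$ is thus
the $j$-th term in Lemma~\ref{lem:total}. This proves
Theorem~\ref{thm:main}(a).

For part (b), let $C_m(\pi):=\int_\pi\sigma_m^2\,d\nu$. This is close to
$\tau_m^2\Loss(\pi)$ when the pairs of $\pi$ have been in use recently. We show
that the oracle cannot push $\Lh_m$ far below $C_m$.

\begin{lemma}\label{lem:overfit}
For every $m$, $\ \omega_m\E[C_m(\pi_m)-\Lh_m(\pi_m)]\le4d$.
\end{lemma}
\begin{proof}
Let $m\ge2$ and $\lambda:=1/(2(m-1)\tau_{m-1})$. Fix $\pi\in\Hc$ and a round
$t$ in an epoch $j<m$, and put $Z_t:=w_t\ind{z_t\in\pi}\ge0$. Write $\E_t$ for
expectation given everything before $x_t$ is drawn. Since $\ell^2\le\ell$,
\[
  h_j\E_t[Z_t]=\int_{\pi\cap\pi_j}2\tau_j(\tau_j-\sigma_j)\,d\nu,\qquad
  h_j\E_t[Z_t^2]\le\frac{4\tau_j^2}{h_j}\int_{\pi\cap\pi_j}
  (\tau_j-\sigma_j)^2\,d\nu .
\]
By~\eqref{eq:schedule}, $2\lambda\tau_j^2/h_j\le2\lambda j\tau_j\le1$. The
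identity $2\tau(\tau-\sigma)-(\tau-\sigma)^2=\tau^2-\sigma^2$ now gives
\[
  \E_t[Z_t]-\frac\lambda2\E_t[Z_t^2]\ \ge\
  v_t:=\frac1{h_j}\int_{\pi\cap\pi_j}(\tau_j^2-\sigma_j^2)\,d\nu .
\]
Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we obtain
$\E_t[e^{\lambda(v_t-Z_t)}]\le1$.

By~\eqref{eq:partition}, the sum of $v_t$ over $t\le\tau_{m-1}$ telescopes to
$C_m(\pi)$. The sum of the $Z_t$ is $\Lh_m(\pi)$. Hence
$\E\exp(\lambda(C_m(\pi)-\Lh_m(\pi)))\le1$ for each $\pi\in\Hc$. Summing over
$\Hc$ and applying Jensen's inequality,
\[
  \E\max_{\pi\in\Hc}\bigl(C_m(\pi)-\Lh_m(\pi)\bigr)\le d/\lambda .
\]
Finally, $\omega_m/\lambda=2(m-1)h_m/\tau_m\le4$ by~\eqref{eq:schedule}.
\end{proof}

The oracle can also lower its cost by choosing pairs that have not been used
recently. Deploying such a pair makes it recent again, so the total saving is
small.

\begin{lemma}\label{lem:stale}
For every sequence $\pi_1,\dots,\pi_M$,
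\[
  \sum_{m=1}^M\bigl(h_m\Loss(\pi_m)-\omega_mC_m(\pi_m)\bigr)\le(1+8\alpha K)M .
\]
\end{lemma}
\begin{proof}
If $\alpha m\le1$, then $h_m=1$ and the $m$-th term is at most one. Otherwise
$h_m\le2\alpha m$. We have $\omega_m\sigma_m^2\ge h_m\sigma_m^2/\tau_m^2$,
which also holds for $m=1$ because $\sigma_1=0$. We also have
$\tau_m-\sigma_m\le h_m(m-i_m)$. So the $m$-th term is at most
\[
  h_m\int_{\pi_m}\Bigl(1-\frac{\sigma_m^2}{\tau_m^2}\Bigr)d\nu
  \ \le\ \frac{2h_m^2}{\tau_m}\int_{\pi_m}(m-i_m)\,d\nu
  \ \le\ 8\alpha\int_{\pi_m}(m-i_m)\,d\nu .
\]
For each $z$, the sum of $m-i_m(z)$ over the epochs $m\le M$ with $z\in\pi_m$
is at most $M$. The total mass of $\nu$ is at most $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The expected loss in the first $M$ epochs is $\E\sum_mh_m\Loss(\pi_m)$. By
Lemmas~\ref{lem:batch}, \ref{lem:overfit} and~\ref{lem:stale}, it exceeds
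$\E[\Cost]$ by at most
\[
  (1+8\alpha K+4d)M=(1+8d)M\le9dM\le18\sqrt{KTd}.
\]
The remaining rounds number $T-\tau_M\le h_{M+1}-1<\alpha(M+1)$. If $M\ge1$,
this is at most $2\alpha M\le2\sqrt{Td/K}\le\sqrt{KTd}$. If $M=0$, then $T<d$,
and again $T\le\sqrt{KTd}$.
\end{proof}

\section{Conclusions}

An online classifier with compact hypotheses and $\sqrt n$ regret can be turned
into a contextual bandit algorithm with $\sqrt T$ regret, at $O(K)$ times its
supervised cost. One copy of the classifier is enough. The price is a replay
buffer, and for two actions we have determined the tradeoff among buffer size,
capacity and regret up to logarithmic factors.

Our upper bounds are in expectation and use the i.i.d.\ assumption. Our lower
bound is for black-box reductions, so it leaves open that Online Cover does
better with particular learners, such as those used in practice. We have not
evaluated \Replay\ empirically.

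\appendix

\section{Proof of Theorem~\ref{thm:small}}\label{app:small}

Let
\[
  \Gamma:=8KT/S,\qquad N:=\bigl\lceil\sqrt{\Gamma L/d}\,\bigr\rceil,\qquad
  W:=\max\bigl\{1,\sqrt{\Gamma d/L}\bigr\}.
\]
Then $NW\ge\Gamma$, $WL\le L+\sqrt{\Gamma dL}$ and $Nd\le d+\sqrt{\Gamma dL}$.
It suffices to achieve regret
\begin{equation}\label{eq:blocks}
  \sqrt{WLKT}+19\sqrt{NdKT}+2 .
\end{equation}
This is trivial if $N>T$, so assume $N\le T$.

Cut the $T$ rounds into $N$ blocks of lengths $T_1,\dots,T_N\le2T/N$. In each
block run \Replay\ with a new clock, an empty calendar and no stored
hypotheses, but do not reset the oracle. Divide the Poisson mean in
Step~\ref{step:copies} by $W$. Discard at once every copy that is due after the
last complete epoch of the block.

Dividing the means by $W$ divides the right side of Theorem~\ref{thm:main}(a)
and the expected cost in Lemma~\ref{lem:batch} by $W$.
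Lemmas~\ref{lem:overfit} and~\ref{lem:stale} are unchanged. Apply these facts
to each block, conditionally on the earlier blocks. The whole sequence of
updates has expected length at most $KT/W$, and the expected cost of $\pi$ on
it is at most $T\Loss(\pi)/W$. Therefore
\[
  \E\sum_{t\le T}\ell_t(a_t)\le W\,\E[\Cost]+19\sum_{k=1}^N\sqrt{KT_kd}
  \le T\Loss(\pi)+\sqrt{WLKT}+19\sqrt{NdKT}.
\]

It remains to enforce the limits. Within a block, a context must be stored only
if at least one of its copies is kept. Let $I_t$ indicate this event and let
$\mu_t$ be its conditional probability given the past. By Lemma~\ref{lem:total}
with $f=1$, the sum of the $\mu_t$ over the block is surely at most
$2KT/(NW)\le S/4$. Since $\E\exp(\sum_tI_t-(e-1)\sum_t\mu_t)\le1$, the block
stores more than $S$ contexts with probability at most $e^{-S/2}\le T^{-2}$.
So some block overflows with probability at most $1/T$. By Markov's inequality,
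more than $KT^2$ updates occur with probability at most $1/T$. If either limit
is about to be exceeded, stop using the oracle and act arbitrarily. This adds
at most $2$ to the expected loss, which proves~\eqref{eq:blocks}.

For buffer size zero, do the following in each round. With probability
$1-\epsilon$, follow a hypothesis drawn from the oracle. With probability
$\epsilon$, play a uniform action and feed $(x_t,a_t)$ with probability
$\ell_t(a_t)$. In each round, every policy $\pi'$ has expected cost
$\epsilon\Loss(\pi')/K$ on what is fed. The expected number of updates is at
most $\epsilon T$. The regret is thus at most
$\epsilon T+(K/\epsilon)\sqrt{L\epsilon T}$. Take
$\epsilon=(K^2L/T)^{1/3}$; if this exceeds one, the claim is trivial. \qed

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

We use two published results.

\paragraph{Hedge.} For any $N\ge2$ experts with costs in $[0,1]$, exponential
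weights with a decreasing learning rate has regret $O(\sqrt{n\ln N})$, on every
sequence and for all $n$ simultaneously \citep[Theorem~2.3]{PLG}.

\paragraph{Nets.} Given a probability measure on a finite set, a family of
subsets of VC dimension $v\ge1$, and $\epsilon\in(0,1/2]$, there is a set of
$O((v/\epsilon)\log(1/\epsilon))$ points that meets every member of the family
of measure greater than $\epsilon$ \citep{Nets,BEHW}.

\subsection{The Instance}

Let $s$ be the point of the interval $[\kappa T^{1/3},\,T/\kappa]$ nearest to
$S$. Define
\[
  p:=\frac14\sqrt{\frac{s}{\kappa T}},\qquad
  \Delta:=\frac14\Bigl(\frac{\kappa^3T}{s^3}\Bigr)^{1/4},\qquad
  P:=\Bigl\lfloor\frac1{4p\kappa}\Bigr\rfloor,\qquad
  n_0:=P\lceil s\rceil .
\]
Then $p\le1/4$, $\Delta\le1/4$ and $P\ge1$. Direct calculation gives
\begin{equation}\label{eq:params}
  64sp\Delta^2=\kappa,\qquad n_0\ge2Tp,\qquad Tp\ge\frac{T^{2/3}}4,\qquad
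  Tp\Delta=\frac{T^{3/4}}{16}\Bigl(\frac\kappa s\Bigr)^{1/4}
  \ge\frac{\Phi(T,\kappa,S)}{32}.
\end{equation}
If $S>s$, then $s=T/\kappa$ and $P=1$.

Contexts are uniform on a set $X$ of size $T^2$, and the actions are $0$ and
$1$. In this appendix we identify a policy with the set of contexts on which it
plays $1$. Let $\mu$ be the law of a random subset of $X$ that contains each
context independently with probability $p$, and draw $Y\sim\mu$. Action $0$
always has loss $1/2$. Action $1$ has a Bernoulli loss, with mean $1/2-\Delta$
on $Y$ and mean $1/2+\Delta$ off $Y$. The optimal policy is $\pi_\star=Y$.

Call round $t$ an \emph{error} if $a_t\ne\ind{x_t\in Y}$. The expected regret
is $\Delta$ times the expected number of errors. We will bound its average over
$Y$, which gives the same bound for some fixed $Y$.

\subsection{The Oracle}

Set $r:=\lceil\ln(40q)\rceil+6$. Let $\mathcal{E}$ be the family of subsets of
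$X$ with at most $r$ elements, so that $\ln|\mathcal{E}|=O(r^2)$. Define
$\epsilon$ by
\begin{equation}\label{eq:eps}
  qT|\mathcal{E}|\,e^{2\kappa}\sqrt\epsilon=1/20 .
\end{equation}
For $G\in\mathbb{R}^X$ and $V\subseteq X$, write $G(V):=\sum_{x\in V}G(x)$.
Open halfspaces in $\mathbb{R}^X$ have VC dimension $|X|+1$. Let
$\Nc\subseteq2^X$ be an $\epsilon$-net for them under $\mu$, with the empty set
added. We call its members \emph{decoys}. Then $\ln|\Nc|=O(\kappa+r^2)$, and
\begin{equation}\label{eq:net}
  \mu\Bigl\{V:\ G(V)>\max_{V'\in\Nc}G(V')\Bigr\}\le\epsilon
  \qquad\text{for every }G\in\mathbb{R}^X,
\end{equation}
because this halfspace contains no decoy. The family $\Nc$ does not depend on
$Y$. Let
\[
  \Pi_0:=\{V\cup E: V\in\Nc,\ E\in\mathcal{E}\},\qquad \Pi:=\Pi_0\cup\{Y\}.
\]
This class satisfies claim (i).

Write the $i$-th update of a copy of the oracle as $(\xi_i,c_i)$, and let
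$g_i:=c_i(0)-c_i(1)\in[-1,1]$. The \emph{gain} of a set $V$ on this update is
$g_i\ind{\xi_i\in V}$. The gain of a distribution over sets is its expected
gain. Cost equals $c_i(0)$ minus gain, so we may measure regret with gains.

\paragraph{Trackers.}
Let $\Sigma$ be the family of sequences $(V_1,V_2,\dots)$ of decoys that change
at most $P-1$ times, and only within the first $q$ terms. Then
\[
  \ln|\Sigma|\le P\ln\bigl((q+1)|\Nc|\bigr)=O(r^2/p).
\]
For $E\in\mathcal{E}$ and $0<\eta\le1/2$, the \emph{$(E,\eta)$-tracker} acts as
follows. Before update $i$ it gives each sequence in $\Sigma$ the weight
$\prod_{j<i}(1+\eta g_j\ind{\xi_j\in V_j\setminus E})$. It draws a sequence in
proportion to these weights and outputs $V_i\cup E$. This is the Prod algorithm
of \citet{Prod}, applied to switching sequences as in \citet{Tracking}.

Let $\gamma_i$ be the tracker's gain on update $i$ if $\xi_i\notin E$, and zero
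otherwise. The update multiplies the total weight by
$1+\eta\gamma_i\le e^{\eta\gamma_i}$. Also $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$.
Comparing the total weight with the weight of any one sequence gives
\begin{equation}\label{eq:prod}
  \sum_{i\le n}\gamma_i\ \ge\
  \sum_{i\le n}(g_i-\eta g_i^2)\ind{\xi_i\in V_i\setminus E}
  -\frac{\ln|\Sigma|}{\eta}.
\end{equation}

\paragraph{The blind learner.}
Let $\eta_n:=p^{-1}\sqrt{r/n}$. The learner \Blind\ runs Hedge over the
following experts:
\begin{itemize}
\item each fixed set $E\in\mathcal{E}$;
\item each $(E,\eta_n)$-tracker with $E\in\mathcal{E}$, $n\le q$ and
$\eta_n\le1/2$;
\item one expert that itself runs Hedge over $\Pi_0$.
\end{itemize}
It outputs members of $\Pi_0$ and does not depend on $Y$. Its regret is
$O(r\sqrt n)$ against each expert, and hence $O(\sqrt{n(\kappa+r^2)})$ against
each member of $\Pi_0$.

\paragraph{The oracle.}
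The oracle follows \Blind\ until the first $n$ at which the total gain of $Y$
exceeds that of \Blind\ by more than $Cr^{3/2}\sqrt n$. Here $C$ is an absolute
constant fixed in Lemma~\ref{lem:quiet}. At that point the oracle
\emph{switches}, and from then on it runs Hedge over the two experts $Y$ and
\Blind. One update raises the lead of $Y$ by at most one. So on every sequence
the oracle has regret $O(r^{3/2}\sqrt n)$ against $Y$ and $O(\sqrt n)$ against
\Blind. This proves claim (ii).

\subsection{The Ideal Run}

The contexts $x_1,\dots,x_T$ are distinct with probability at least $1/2$. The
number of errors is nonnegative, so at the cost of a factor of two we condition
on a fixed sequence of distinct contexts.

Consider the \emph{ideal run}, in which every copy of the oracle is replaced by
\Blind. We stop it at the end of round $T$, or as soon as the reduction chooses
action $1$ for the $n_0$-th time, before that loss is shown. With shared
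randomness, the real run agrees with the ideal run until some copy switches.

Call a context \emph{labeled} if its loss for action $1$ is observed in the
ideal run. An update belongs to \emph{phase} $k\in\{1,\dots,P\}$ if the number
of labels observed before it lies in
$[(k-1)\lceil s\rceil,\,k\lceil s\rceil)$. The buffer size enters the proof
only through the next lemma.

\begin{lemma}\label{lem:phase}
The updates of any one phase involve at most $4s$ labeled contexts.
\end{lemma}
\begin{proof}
If $S>s$, then $P=1$ and there are fewer than $\lceil s\rceil$ labeled contexts
in all. Suppose $S\le s$. A context used in the phase is either in the buffer
in the first round of the phase, or arrives in a round that overlaps the phase.
At most $\lceil s\rceil+1$ of those rounds are labeled. The total is at most
$S+\lceil s\rceil+1\le4s$.
\end{proof}

Let $\mathcal{T}$ be the transcript of the ideal run, consisting of all
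actions, observed losses, updates and oracle outputs. Its likelihood depends on
$Y$ only through one factor for each labeled context. Given $\mathcal{T}$, the
events $\{x\in Y\}$ are therefore independent. Write $p_x$ for their
conditional probabilities.

If $x$ is unlabeled, then $p_x=p$. If $x$ is labeled, the two possible
likelihoods of its label differ by $2\Delta$ and are both at least $1/4$.
Bayes' rule then gives $|p_x-p|\le8\Delta p(1-p)$. Hence
\begin{equation}\label{eq:posterior}
  p_x\le3p,\qquad
  \frac{(p_x-p)^2}{p(1-p)}\le64p\Delta^2=\frac\kappa s .
\end{equation}

\begin{lemma}\label{lem:decoy}
Let $G\in\mathbb{R}^X$ be determined by $\mathcal{T}$ and supported on the
contexts used in one phase. Then
\[
  \Pr\Bigl(G(Y)>\max_{V\in\Nc}G(V)\ \Big|\ \mathcal{T}\Bigr)
  \le e^{2\kappa}\sqrt\epsilon .
\]
\end{lemma}
\begin{proof}
The event depends only on the restriction of $Y$ to the contexts of the phase.
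The conditional law of this restriction has a density with respect to its law
under $\mu$. The second moment of the density under $\mu$ is
\[
  \prod_x\Bigl(1+\frac{(p_x-p)^2}{p(1-p)}\Bigr)
  \le\Bigl(1+\frac\kappa s\Bigr)^{4s}\le e^{4\kappa},
\]
by Lemma~\ref{lem:phase} and~\eqref{eq:posterior}. Now apply Cauchy--Schwarz
and~\eqref{eq:net}.
\end{proof}

\begin{lemma}\label{lem:quiet}
If $C$ is a large enough absolute constant, then with probability at least
$9/10$ no copy meets the switching condition during the ideal run.
\end{lemma}
\begin{proof}
Condition on $\mathcal{T}$. A \emph{prefix} is the list of the first $n\ge1$
updates of some copy. There are at most $q$ prefixes. The phases cut each
prefix into at most $P\le T$ consecutive segments.

\emph{Step 1: frequent contexts.} Fix a prefix of length $n$, and let $n_x$ be
the number of its updates that use $x$. Call $x$ \emph{heavy} if $n_x>pn$.
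There are fewer than $1/p$ heavy contexts. Each of
\[
  \sum_{x\text{ heavy}}\ind{x\in Y}\qquad\text{and}\qquad
  \sum_{x\text{ not heavy}}\frac{n_x}{pn}\ind{x\in Y}
\]
is a sum of independent $[0,1]$-valued variables with total mean at most $3$,
by~\eqref{eq:posterior}. Each exceeds $r$ with probability at most
$e^{3(e-1)-r}\le1/(40q)$. So with probability at least $19/20$, for every
prefix, the set $E^*$ of heavy members of $Y$ satisfies
\begin{equation}\label{eq:light}
  E^*\in\mathcal{E}\qquad\text{and}\qquad
  |\{i\le n:\xi_i\in Y\setminus E^*\}|\le rpn .
\end{equation}

\emph{Step 2: a decoy for each segment.} For a prefix of length $n$, a segment
$I$ of it, and a set $E\in\mathcal{E}$, consider
\[
  G_{n,I,E}(V):=\sum_{i\in I}(g_i-\eta_ng_i^2)\ind{\xi_i\in V\setminus E}.
\]
There are at most $qT|\mathcal{E}|$ such functions, and Lemma~\ref{lem:decoy}
applies to each. By~\eqref{eq:eps}, with probability at least $19/20$ each of
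them is at least as large at some decoy as it is at $Y$.

\emph{Step 3: the lead of $Y$.} Assume that both events hold, and fix a prefix
of length $n$.

If $\eta_n>1/2$, then $p<2\sqrt{r/n}$. By~\eqref{eq:light}, the gain of $Y$
exceeds that of the fixed expert $E^*$ by at most $rpn<2r^{3/2}\sqrt n$.

If $\eta_n\le1/2$, choose for each segment the decoy given by Step~2 with
$E=E^*$. These decoys form a sequence in $\Sigma$. By~\eqref{eq:prod}, the
$(E^*,\eta_n)$-tracker satisfies
\[
  \sum_{i\le n}\gamma_i\ \ge\
  \sum_{i\le n}(g_i-\eta_ng_i^2)\ind{\xi_i\in Y\setminus E^*}
  -\frac{\ln|\Sigma|}{\eta_n}.
\]
On updates with $\xi_i\in E^*$, the tracker and $Y$ have the same gain.
By~\eqref{eq:light}, the gain of $Y$ thus exceeds that of the tracker by at
most
\[
  \eta_n\,rpn+\frac{O(r^2/p)}{\eta_n}=O(r^{3/2}\sqrt n).
\]

In both cases \Blind\ is within $O(r\sqrt n)$ of the expert just used. The lead
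of $Y$ over \Blind\ is therefore at most $Cr^{3/2}\sqrt n$ for an absolute
constant $C$.
\end{proof}

\subsection{Counting Errors}

In the ideal run, the event $\{x_t\in Y\}$ is independent of $a_t$ and of all
earlier errors, because $x_t$ is new and \Blind\ does not depend on $Y$. The
conditional probability $\rho_t$ of an error in round $t$ is thus $p$ if
$a_t=0$, and $1-p\ge3/4$ if $a_t=1$. When the run stops,
$\sum_t\rho_t\ge\min\{Tp,\,3n_0/4\}=Tp$, by~\eqref{eq:params}.

Let $F$ be the number of errors in the ideal run. Since
$\E\exp\bigl(-F+(1-e^{-1})\sum_t\rho_t\bigr)\le1$ and $Tp\ge9/4$,
\[
  \Pr(F<Tp/4)\le\exp\bigl(-(3/4-e^{-1})Tp\bigr)<1/2 .
\]
Together with Lemma~\ref{lem:quiet}, this shows that with probability at least
$2/5$ the real run agrees with the ideal run until the latter stops, and makes
at least $Tp/4$ errors. Restoring the factor of two for distinct contexts, the
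expected regret is at least
\[
  \frac12\cdot\frac25\cdot\frac{Tp\Delta}4\ \ge\ \frac{\Phi(T,\kappa,S)}{640}.
\]
This proves claim (iii). \qed

\begin{thebibliography}{99}\small

\bibitem[Agarwal et~al.(2012)]{Predictable}
A.~Agarwal, M.~Dud\'ik, S.~Kale, J.~Langford, and R.~E. Schapire.
Contextual bandit learning with predictable rewards. In \emph{AISTATS}, 2012.

\bibitem[Agarwal et~al.(2014)]{Taming}
A.~Agarwal, D.~Hsu, S.~Kale, J.~Langford, L.~Li, and R.~E. Schapire.
Taming the monster: A fast and simple algorithm for contextual bandits.
In \emph{ICML}, 2014. arXiv:1402.0555.

\bibitem[Auer et~al.(2002)]{Exp4}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire.
The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing},
32(1), 2002.

\bibitem[Banihashem and Hajiaghayi(2026)]{BaHa}
K.~Banihashem and M.~Hajiaghayi.
Near-optimal regret for oracle-efficient adversarial contextual bandits.
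arXiv:2611.17109, 2026.

\bibitem[Bietti et~al.(2021)]{Bakeoff}
A.~Bietti, A.~Agarwal, and J.~Langford.
A contextual bandit bake-off. \emph{JMLR}, 22, 2021.

\bibitem[Blumer et~al.(1989)]{BEHW}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM},
36(4), 1989.

\bibitem[Buzaglo and Hazan(2026)]{BH}
G.~Buzaglo and E.~Hazan.
Oracle-efficient online classification with stochastic inputs and adversarial
outputs. arXiv:2609.33760, 2026.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{PLG}
N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Cesa-Bianchi et~al.(2007)]{Prod}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz.
Improved second-order bounds for prediction with expert advice.
\emph{Machine Learning}, 66, 2007.

\bibitem[Dud\'ik et~al.(2011)]{Monster}
M.~Dud\'ik, D.~Hsu, S.~Kale, N.~Karampatziakis, J.~Langford, L.~Reyzin, and
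T.~Zhang. Efficient optimal learning for contextual bandits. In \emph{UAI},
2011.

\bibitem[Foster and Krishnamurthy(2018)]{FK}
D.~J. Foster and A.~Krishnamurthy.
Contextual bandits with surrogate losses: Margin bounds and efficient
algorithms. In \emph{NeurIPS}, 2018.

\bibitem[Foster and Rakhlin(2020)]{SquareCB}
D.~J. Foster and A.~Rakhlin.
Beyond UCB: Optimal and efficient contextual bandits with regression oracles.
In \emph{ICML}, 2020.

\bibitem[Haussler and Welzl(1987)]{Nets}
D.~Haussler and E.~Welzl.
$\epsilon$-nets and simplex range queries. \emph{Discrete and Computational
Geometry}, 2, 1987.

\bibitem[Hazan and Koren(2016)]{HK}
E.~Hazan and T.~Koren.
The computational power of optimization in online learning. In \emph{STOC},
2016.

\bibitem[Helmbold and Warmuth(1995)]{HW}
D.~P. Helmbold and M.~K. Warmuth.
On weak learning. \emph{Journal of Computer and System Sciences}, 50(3), 1995.

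\bibitem[Herbster and Warmuth(1998)]{Tracking}
M.~Herbster and M.~K. Warmuth.
Tracking the best expert. \emph{Machine Learning}, 32, 1998.

\bibitem[Koc\'ak et~al.(2014)]{IX}
T.~Koc\'ak, G.~Neu, M.~Valko, and R.~Munos.
Efficient learning by implicit exploration in bandit problems with side
observations. In \emph{NIPS}, 2014.

\bibitem[Langford and Zhang(2007)]{Epoch}
J.~Langford and T.~Zhang.
The epoch-greedy algorithm for contextual multi-armed bandits. In \emph{NIPS},
2007.

\bibitem[Lin(1992)]{Lin}
L.-J. Lin.
Self-improving reactive agents based on reinforcement learning, planning and
teaching. \emph{Machine Learning}, 8, 1992.

\bibitem[Marinov(2026)]{Marinov}
T.~V. Marinov.
Oracle-efficient first-order regret bounds for general agnostic contextual
bandits. arXiv:2612.44162, 2026.

\bibitem[Neu and Bart\'ok(2013)]{GR}
G.~Neu and G.~Bart\'ok.
An efficient algorithm for learning with semi-bandit feedback. In \emph{ALT},
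2013.

\bibitem[Schaul et~al.(2016)]{PER}
T.~Schaul, J.~Quan, I.~Antonoglou, and D.~Silver.
Prioritized experience replay. In \emph{ICLR}, 2016.

\bibitem[Srinivas et~al.(2022)]{Memory}
V.~Srinivas, D.~P. Woodruff, Z.~Xu, and S.~Zhou.
Memory bounds for the experts problem. In \emph{STOC}, 2022.

\bibitem[Strehl et~al.(2010)]{Logged}
A.~Strehl, J.~Langford, L.~Li, and S.~M. Kakade.
Learning from logged implicit exploration data. In \emph{NIPS}, 2010.

\bibitem[Xu and Zeevi(2020)]{UCCB}
Y.~Xu and A.~Zeevi.
Upper counterfactual confidence bounds: A new optimism principle for contextual
bandits. arXiv:2007.07876, 2020.

\bibitem[Zadrozny et~al.(2003)]{Costing}
B.~Zadrozny, J.~Langford, and N.~Abe.
Cost-sensitive learning by cost-proportionate example weighting. In
\emph{ICDM}, 2003.

\bibitem[Zinkevich(2003)]{OGD}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent. In
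\emph{ICML}, 2003.

\end{thebibliography}

\end{document}
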